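\documentclass[10pt]{article}
\usepackage{amsfonts,amsmath,amsthm,amssymb}
\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newcommand{\al}{\alpha}
\newcommand{\bt}{\beta}
\newcommand{\gm}{\gamma}
\newcommand{\Gm}{\Gamma}
\newcommand{\dl}{\delta}
\newcommand{\Dl}{\Delta}
\newcommand{\ep}{\varepsilon}
\newcommand{\ld}{\lambda}
\newcommand{\Ld}{\Lambda}
\newcommand{\q}{\quad}
\newcommand{\R}{\mathbb{R}}
\newcommand{\M}{\mathcal M}
\newcommand{\HH}{\mathcal H}
\newcommand{\U}{\mathcal U}
\newcommand{\law}{\mathcal L}
\newcommand{\one}{\mathbf 1}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\sumn}{\sum_{j=1}^n}

\begin{document}
\title{Nonuniform rates of convergence in the free central limit theorem under local dependence}
\author{Claude}
\date{Autonomous unpublished manuscript}
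\maketitle

\begin{abstract}
We consider sums of centered self-adjoint random variables with finite variances in a tracial $W^*$-probability space. The summands need not be bounded, identically distributed or free. Freeness is replaced by the existence of a free dependency graph. We estimate the difference between the distribution function of the normalized sum and that of the semicircle distribution. The bound is linear in truncated second and third moments and decays in the space variable, and its constant grows at most polynomially in the maximal degree of the graph. When the third moments are finite and the degree is fixed, its order in the Lyapunov fraction is optimal.
\end{abstract}

\section{Introduction}

The classical Berry--Esseen inequality can be strengthened in two ways. The error can be made to decay in the space variable, as Nagaev and Bikelis showed (see Chapter V of \cite{P75}). Also, independence can be weakened to local dependence (see Chen and Shao \cite{CS04} and, for a recent result, Janisch \cite{J26}). In this paper we do both for Voiculescu's free central limit theorem \cite{V85}, in which the limit is the semicircle distribution.

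For identically distributed free summands, the rate $n^{-1/2}$ is due to Kargin \cite{K07} and to Chistyakov and G\"otze \cite{CG08}. For general free summands, \cite{CG08} gives the square root of the third Lyapunov fraction, and Maejima and Sakuma \cite{MS23} extended this bound to weaker moment conditions. Neufeld \cite{N24,N25} obtained better rates for bounded summands and for summands with fourth moments. Maejima and Sakuma \cite{MS26} then removed the square root altogether; see Proposition~\ref{MS} below. These results rest on the analytic theory of free convolution, so they require exact freeness.

Less is known without freeness. Under free mixing conditions and third moments, Austern \cite{A20} estimated the Cauchy transform at $z$ with an error containing a term of order $n^{-1/2}(\im z)^{-4}$. After smoothing, such a term gives the rate $n^{-1/8}$ for distribution functions. D\'iaz and Jaramillo \cite{DJ24}, whose setting is the closest to ours, developed a free Stein method for weakly dependent summands. They state a total variation bound, of order $n^{-1/2}$ in the homogeneous case, for uniformly bounded summands.

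Our setting is as follows. Let $\M$ be a von Neumann algebra with a faithful normal tracial state $\tau$. Write $\|a\|_p=\tau(|a|^p)^{1/p}$, and $\|a\|$ for the operator norm. Let $J=\{1,\dots,n\}$, and let $X_j\in L^2(\M,\tau)$, $j\in J$, be self-adjoint with $\tau(X_j)=0$. With $\law(X)$ denoting the distribution of $X$, put
$$
\mu_j=\law(X_j),\q S=\sumn X_j,\q B_n^2=\tau(S^2),\q \mu^{(n)}=\law(S/B_n),
$$
where we assume $B_n>0$. Let $\gm_p(\mu)=\int_\R|u|^p\mu(du)$ and
$$
\mu_w(du)=\frac1{2\pi}\sqrt{4-u^2}\,\one_{\{|u|\le2\}}\,du .
$$
The distribution functions of $\mu^{(n)}$ and $\mu_w$ are $F_n$ and $F_w$, and $\Dl$ is the Kolmogorov distance.

For $I\subset J$, let $\M_I$ be the von Neumann algebra generated by the spectral projections of the $X_j$, $j\in I$. We may assume $\M=\M_J$. Given a graph on $J$ with graph distance $d$, let $N_r(I)=\{k\in J: d(k,I)\le r\}$. We call the graph a \emph{free dependency graph} if
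\begin{equation}\label{dep}
\M_I\ \text{ and }\ \M_{J\setminus N_1(I)}\ \text{ are free for every } I\subset J .
\end{equation}
Nothing is required of the joint distribution of adjacent variables. We always assume \eqref{dep}, and we fix an integer $D$ with $|N_1(j)|\le D$ for all $j$. Then $|N_r(j)|\le D^r$.

For example, if $\xi_1,\xi_2,\dots$ are free and $X_j$ is affiliated with the algebra generated by $\xi_j,\dots,\xi_{j+m}$, we can take $D=2m+1$. The case $D=1$ is that of free summands, where $\mu^{(n)}$ is a normalized free convolution and the following is known.

\begin{prop}[Theorem 1.1 in \cite{MS26}]\label{MS}
Let $X_1,\dots,X_n$ be free, let $0<\dl\le1$, and suppose $\gm_{2+\dl}(\mu_j)<\infty$ for all $j$. Then, with an absolute constant $C_0$,
$$
\Dl(\mu^{(n)},\mu_w)\le\frac{C_0}{B_n^{2+\dl}}\sumn\gm_{2+\dl}(\mu_j).
$$
\end{prop}

Lemma 7.1 in \cite{MS26} is the corresponding bound in terms of truncated moments. We do not use either result.

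Below, $C$ is a positive constant whose value may change, and which is always at most $(2D)^a$ for some absolute constant $a$. Our aim is to prove, with \eqref{dep} in place of freeness, that
\begin{equation}\label{aim}
|F_n(x)-F_w(x)|\le\frac{C}{(1+|x|)^{2+\dl}B_n^{2+\dl}}\sumn\gm_{2+\dl}(\mu_j),\q x\in\R,\ 0<\dl\le1,
\end{equation}
together with a version that needs only second moments. Section 2 collects four lemmas. Section 3, which contains the main argument, treats summands of small norm. In Section 4 we obtain the nonuniform estimate under finite second moments, using truncation as in \cite{P75,MS23}. In Section 5 we deduce a Lindeberg theorem, the strengthened form of the main theorem of \cite{MS23}, and \eqref{aim}, and we discuss sharpness.

Several of our tools are borrowed. Removing successive neighborhoods of a vertex is standard in Stein's method \cite{CS04}; compare \cite{A20,DJ24} in the free case. Factorizing a perturbation and placing the resolvent between the factors is the method of Birman, Schwinger and Kato \cite{Ka66}. An induction on $\im z$ during which indices are deleted appears in proofs of the local semicircle law, for instance in \cite{CMS15}. What we add is a factorization of each summand that is adapted to freeness, together with a separate spectral scale for each vertex.

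\section{Estimates for resolvents and for free pairs}

We let $\M$ act on the separable Hilbert space $\HH=L^2(\M,\tau)\otimes\ell^2$. We always write $z=x+iy$ with $y>0$, and we put
$$
\ld(y)=1+\max\{0,\log(1/y)\}.
$$
For a self-adjoint $T\in\M$, let $R(z)=(z-T)^{-1}$ and $G(z)=\tau(R(z))$. Then
\begin{equation}\label{ward}
y|R(z)|^2=-\im R(z),\q y\|R(z)\|_2^2=|\im G(z)|.
\end{equation}

\begin{lem}\label{res}
Let $A,A_1,A_2$ be bounded operators from $\HH$ into a Hilbert space.

{\rm(i)} If $z'=x+iy'$ with $y'\ge y$, then
$$
|G(z)|\le\frac{y'}y|G(z')|,\q
\max_{p,q}\|A_pR(z)A_q^*\|\le\frac{y'}y\max_{p,q}\|A_pR(z')A_q^*\|.
$$

{\rm(ii)} We have
\begin{align*}
\tau(|R(z)|)&\le2\ld(y)\max\Big\{1,\ \sup_{s\ge y}|G(x+is)|\Big\},\\
\big\||R(z)|^{1/2}A^*\big\|^2&\le2\ld(y)\max\Big\{\|A\|^2,\ \sup_{s\ge y}\|AR(x+is)A^*\|\Big\}.
\end{align*}
\end{lem}

{\it Proof.}
(i) We have $R(z)=R(z')+i(y'-y)R(z)R(z')$ and $|R(z)|^2\le(y'/y)^2|R(z')|^2$. Let $m$ be the maximum on the right-hand side. By \eqref{ward}, $\|A_pR(z')\|^2$ and $\|R(z')A_q^*\|^2$ are at most $m/y'$. Hence
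$$
\|A_pR(z)A_q^*\|\le m+(y'-y)\frac{y'}y\frac m{y'}=\frac{y'}ym .
$$
The same computation with $\|\cdot\|_2$ gives the bound for $G$.

(ii) For real $u$,
$$
\frac1{|z-u|}\le\frac{\sqrt2}{|x-u|+y}\le\sqrt2\int_y^\infty\frac{ds}{(x-u)^2+s^2}.
$$
The range $s\ge1$ contributes at most $1$ to the integral. Thus
$$
|R(z)|\le\sqrt2\Big(1-\int_{\min\{y,1\}}^1\im R(x+is)\,\frac{ds}s\Big),
$$
and both bounds follow. \qed

\vskip 3mm
The next lemma expresses Voiculescu's decomposition of the free product Hilbert space \cite{V85,V86}. The projection in it need not belong to $\M$.

\begin{lem}\label{proj}
Let $\mathcal A,\mathcal B\subset\M$ be free von Neumann subalgebras. There is a projection $P$ on $\HH$ such that, with $Q=1-P$,
$$
QaQ=\tau(a)Q\q(a\in\mathcal A),\qquad PbP=\tau(b)P\q(b\in\mathcal B).
$$
Moreover, $\|aQ\|,\|Qa\|\le\|a\|_2$ and $\|bP\|,\|Pb\|\le\|b\|_2$.
\end{lem}

{\it Proof.}
Let $\mathcal N$ be generated by $\mathcal A$ and $\mathcal B$. Two faithful normal representations of $\mathcal N$ on separable Hilbert spaces become unitarily equivalent after tensoring with $\ell^2$. So it suffices to find $P$ on $L^2(\mathcal N,\tau)$.

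Consider the alternating words in centered elements of $\mathcal A$ and $\mathcal B$. Let $P$ project onto the closed span of those that begin in $\mathcal A$. By freeness, the range of $Q$ is the closed span of $1$ and the words that begin in $\mathcal B$. A centered $a$ maps the range of $Q$ into that of $P$, and a centered $b$ maps the range of $P$ into that of $Q$. This proves the identities. Applying them to $a^*a$, $aa^*$, $b^*b$ and $bb^*$ gives the inequalities. \qed

\vskip 3mm
We also need an elementary inequality of the type studied in \cite{JPX07}.

\begin{lem}\label{Lp}
Let $V\in\M$ be self-adjoint, centered and free from a positive $b\in\M$. With $\bt=b^2$ and an absolute constant $C$,
$$
\|bVb\|_2=\tau(\bt)\|V\|_2,\qquad
\|bVb\|_3^3\le C\,\tau(\bt)^2\|\bt\|_2\|V\|_3^3 .
$$
\end{lem}

{\it Proof.}
Let $a$ be a centered self-adjoint element of the von Neumann algebra generated by $V$. The formula for mixed moments of free variables (Theorem 14.4 in \cite{NS06}) gives $\tau((a\bt)^2)=\tau(a^2)\tau(\bt)^2$, which is the first claim. It also gives
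$$
\tau((a\bt)^4)=\big(\tau(a^4)-2\tau(a^2)^2\big)\tau(\bt)^4+2\tau(a^2)^2\tau(\bt)^2\tau(\bt^2)
\le3\|a\|_4^4\tau(\bt)^2\|\bt\|_2^2 .
$$
Split a general element $a$ of that algebra into real and imaginary parts. We see that the linear map $a\mapsto b(a-\tau(a))b$ has norm at most $C\tau(\bt)$ from $L^2$ to $L^2$, and at most $C(\tau(\bt)\|\bt\|_2)^{1/2}$ from $L^4$ to $L^4$. Since $[L^2,L^4]_{2/3}=L^3$ for the complex interpolation method \cite{PX03}, its norm from $L^3$ to $L^3$ is at most $C\tau(\bt)^{2/3}\|\bt\|_2^{1/3}$. \qed

\vskip 3mm
The last lemma is a variant of Bai's smoothing inequality \cite{B93}. Let $G_\mu(z)=\int_\R(z-u)^{-1}\mu(du)$ and $G_w=G_{\mu_w}$.

\begin{lem}\label{smooth}
For every probability measure $\mu$ on $\R$ and every $h>0$,
$$
\Dl(\mu,\mu_w)\le5h+\sup_{|x|\le2}\int_h^\infty|G_\mu(x+iy)-G_w(x+iy)|\,dy .
$$
\end{lem}

{\it Proof.}
Let $I$ be the supremum, let $\Dl=\Dl(\mu,\mu_w)>0$, and let $\Phi(x)=\mu((-\infty,x])-F_w(x)$. The convolution of $\Phi$ with the Cauchy density of scale $y$ is
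$$
\Phi_y(x)=\frac1\pi\int_\R\arctan\frac{x-u}y\,(\mu-\mu_w)(du).
$$
It tends to $0$ as $y\to\infty$, and $\partial_y\Phi_y(x)=-\pi^{-1}\operatorname{Re}(G_\mu-G_w)(x+iy)$. Hence $|\Phi_h|\le I/\pi$ on $[-2,2]$.

Suppose that $\Phi(x_0)>0.9\Dl$ for some $x_0$; the case $\Phi(x_0)<-0.9\Dl$ is symmetric. Since $\Phi$ is nondecreasing on $(-\infty,-2]$, we may take $x_0\ge-2$. Recall that $F_w'\le1/\pi$. If $x_0+3h>2$, then $0.9\Dl\le1-F_w(x_0)\le h$ and we are done. Otherwise $x_0+3h\in[-2,2]$, and $\Phi\ge0.9\Dl-2h$ on $[x_0,x_0+6h]$. With $\gm=\frac2\pi\arctan3>\frac34$, we get
$$
I/\pi\ge\Phi_h(x_0+3h)\ge\gm(0.9\Dl-2h)-(1-\gm)\Dl\ge0.4\Dl-2h,
$$
which gives the claim. \qed

\section{An estimate for summands of small norm}

Put
$$
\Gm=(2D)^6,\qquad\theta=\frac1{1600D\Gm^2}.
$$

\begin{thm}\label{bounded}
Let $X_1,\dots,X_n$ be centered and satisfy \eqref{dep}. Suppose that $B_n=1$ and $\|X_j\|\le\theta$ for all $j$. Then
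$$
\Dl(\mu^{(n)},\mu_w)\le CL,\q\text{where}\q L=\sumn\|X_j\|_3^3 .
$$
\end{thm}

{\it Proof.}
We discard the summands that are zero. Since $\Dl\le1$, we may assume $L\le(2D)^{-a_0}$ for a large absolute constant $a_0$. We use this three times, each time saying that $L$ is small. The constants $C$ in Steps 1--6 do not depend on $a_0$, nor on the induction parameter $r$ below. For $U\subset J$, write
$$
S_U=\sum_{j\in U}X_j,\q R_U(z)=(z-S_U)^{-1},\q G_U(z)=\tau(R_U(z)),\q v_U=\tau(S_U^2).
$$

\vskip 2mm
{\it Step 1. Scales and factorization.}
Let
$$
w_j=\max_{k\in J}\,(2D)^{-d(j,k)}\|X_k\|_3,\qquad\ep_j=w_j^{1/8},\qquad\eta_j=w_j^{7/4}.
$$
Then $\|X_j\|_3\le w_j\le L^{1/3}$ and $w_j=\ep_j\eta_j^{1/2}$. Also
\begin{equation}\label{sumw}
\sumn w_j^3\le L\sum_{r\ge0}D^r(2D)^{-3r}\le2L,
\end{equation}
and the triangle inequality for $d$ gives
\begin{equation}\label{slow}
w_k\le(2D)^3w_j\q\text{and}\q\eta_k\le\Gm\eta_j\q\text{for }k\in N_3(j).
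\end{equation}
Since $\ep_j\ld(\eta_j)^2\le Cw_j^{1/16}$ and $L$ is small,
\begin{equation}\label{eps}
\ep_j\ld(\eta_j)^2\le\theta\q\text{for all }j.
\end{equation}

Let $P_j,Q_j$ be given by Lemma~\ref{proj} for $\mathcal A=\M_{\{j\}}$ and $\mathcal B=\M_{J\setminus N_1(j)}$. Define
$$
H_j=|X_j|^{1/2}\one_{\{|X_j|>\ep_j\}},\q
Y_j=X_j\one_{\{|X_j|\le\ep_j\}},\q
K_j=\ep_j^{1/2}\big(P_j+\eta_j^{1/2}Q_j\big).
$$
As $X_j$ is centered,
\begin{equation}\label{H}
\|H_j\|^2\le\theta,\qquad|\tau(Y_j)|\le\|H_j\|_2^2\le w_j^2/\ep_j=\ep_j\eta_j .
\end{equation}
By Lemma~\ref{proj},
$$
\|P_jY_jP_j\|\le\ep_j,\q\|P_jY_jQ_j\|\le\ep_j\eta_j^{1/2},\q\|Q_jY_jQ_j\|\le\ep_j\eta_j .
$$
So each of the four blocks of $K_j^{-1}Y_jK_j^{-1}$ has norm at most $1$. Define $A_j:\HH\to\HH\oplus\HH$ by $A_j\xi=(H_j\xi,K_j\xi)$, and let $M_j=\operatorname{sgn}(X_j)\oplus K_j^{-1}Y_jK_j^{-1}$. Then
\begin{equation}\label{fact}
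X_j=A_j^*M_jA_j,\qquad\|M_j\|\le2,\qquad\|A_j\|^2\le2\theta .
\end{equation}

\vskip 2mm
{\it Step 2. A resolvent that is free from two summands.}
Suppose that $U\cap N_1(\{j,k\})=\emptyset$, that $y\ge\max\{\eta_j,\eta_k\}$, and that $|G_U(x+is)|\le14$ for all $s\ge y$. We claim that
\begin{equation}\label{base}
\|A_jR_U(z)A_k^*\|\le100\,\theta .
\end{equation}

Write $R=R_U(z)$, $\ld=\ld(y)$ and $b=|R|^{1/2}$. Then $R=bub$ with $u$ unitary, $\|b\|^2\le1/y$, and $\|b\|_2^2\le28\ld$ by Lemma~\ref{res}(ii). By \eqref{eps}, $\ep_j\le\theta/\ld^2$. Hence Lemma~\ref{proj} and \eqref{H} give
\begin{align*}
\|bK_j\|&\le\ep_j^{1/2}\big(\sqrt{28\ld}+1\big)\le7\sqrt{\theta/\ld},\\
\|bH_j\|&\le\|bP_j\|\|H_j\|+\|b\|\|Q_jH_j\|\le\sqrt{28\ld\theta}+\sqrt\theta\le7\sqrt{\theta\ld},
\end{align*}
and likewise for $k$. So the blocks $K_jRK_k$, $H_jRK_k$ and $K_jRH_k$ of $A_jRA_k^*$ have norm at most $49\theta$.

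For the remaining block, take $P,Q$ from Lemma~\ref{proj} with $\mathcal A=\M_{\{j,k\}}$ and $\mathcal B=\M_U$. Then $PRP=G_U(z)P$. By \eqref{ward}, $\|PR\|$ and $\|RP\|$ are at most $\sqrt{14/y}$. By \eqref{H}, $\|H_jQ\|$ and $\|QH_k\|$ are at most $\sqrt{\theta y}$. Therefore
$$
\|H_jRH_k\|=\|H_j(P+Q)R(P+Q)H_k\|\le14\theta+2\sqrt{14}\,\theta+\theta\le49\theta,
$$
and \eqref{base} follows.

\vskip 2mm
{\it Step 3. The induction.}
For integers $r\ge0$, let $y_r=2^rL$ and $\U_r=\{U\subset J:|J\setminus U|\le2D^3r\}$. Let $r_*\ge1$ be the least integer with $y_{r_*}\ge1$. We prove by downward induction on $r\in\{0,\dots,r_*\}$ that, for all $U\in\U_r$, $x\in\R$ and $y\ge y_r$,
\begin{align}
|G_U(z)|&\le7,\label{a}\\
\|A_jR_U(z)A_k^*\|&\le200\,\theta\q\text{whenever }\max\{\eta_j,\eta_k\}\le y.\label{b}
\end{align}
For $r=r_*$, both follow from $\|R_U(z)\|\le1$ and \eqref{fact}.

Let $r<r_*$ and assume both statements for $r+1$. Apply Lemma~\ref{res}(i) with $y'=2y$ and with $y'=\Gm y$. For all $U\in\U_{r+1}$ and $y\ge y_r$, we obtain the weaker bounds
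\begin{align}
|G_U(z)|&\le14,\label{aw}\\
\|A_jR_U(z)A_k^*\|&\le200\,\Gm\theta\le1\q\text{whenever }\max\{\eta_j,\eta_k\}\le\Gm y.\label{bw}
\end{align}

Until the end of Step 5, let $U\in\U_r$ and $y\ge y_r$. Suppose $\max\{\eta_j,\eta_k\}\le y$, and put $U'=U\setminus N_1(\{j,k\})\in\U_{r+1}$. The resolvent identity and \eqref{fact} give
$$
A_jR_UA_k^*=A_jR_{U'}A_k^*+\sum_{l\in U\setminus U'}(A_jR_{U'}A_l^*)M_l(A_lR_UA_k^*).
$$
By \eqref{aw}, Step 2 applies to the first term. The sum has at most $2D$ terms, and $\eta_l\le\Gm y$ in each of them by \eqref{slow}. Thus \eqref{bw} yields
$$
\|A_jR_UA_k^*\|\le100\theta+4D(200\Gm\theta)^2=200\theta,
$$
which is \eqref{b}. We prove \eqref{a} in the next two steps.

\vskip 2mm
{\it Step 4. The contribution of one summand.}
Fix $j\in U$, and put
$$
c_j=\tau(X_jS_U),\q e_j(z)=\tau(X_jR_U(z))-c_jG_U(z)^2,\q\rho=\|R_U(z)\|_2,\q\ld=\ld(y).
$$
We claim that
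\begin{equation}\label{ej}
|e_j(z)|\le C\ld^6\big(1+y^{-1/7}\big)\rho\,w_j^3 .
\end{equation}

Let $U_0=U$, and $U_p=U\setminus N_p(j)$ for $p=1,2,3$. These sets belong to $\U_{r+1}$. Write $R_p=R_{U_p}(z)$, $G_p=\tau(R_p)$ and $V_p=S_{U_{p-1}}-S_{U_p}$. By \eqref{dep}, $X_j$ is free from $\M_{U_1}$, the pair $\{X_j,V_1\}$ is free from $\M_{U_2}$, and $\{X_j,V_1,V_2\}$ is free from $\M_{U_3}$. Each element of
$$
\mathcal V=\{X_j,\ V_1,\ V_2,\ V_1+V_2\}
$$
is centered and, by \eqref{slow}, has $L^3$-norm at most $Cw_j$. In particular, $c_j=\tau(X_jV_1)$ and $|c_j|\le Cw_j^2$.

\vskip 1mm
{\it The case $y\ge\eta_j$.} We first show that, for $p,q\in\{0,1,2,3\}$,
\begin{equation}\label{comp}
R_p=|R_q|^{1/2}Z_{pq}|R_q|^{1/2}\q\text{with }Z_{pq}\in\M,\ \ \|Z_{pq}\|\le C\ld .
\end{equation}
Let $W=S_{U_p}-S_{U_q}$, and write $R_q=b_qub_q$ with $b_q=|R_q|^{1/2}$ and $u$ unitary. Since $R_p=R_q+R_qWR_q+R_qWR_pWR_q$, we can take
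$$
Z_{pq}=u+u(b_qWb_q)u+u(b_qWR_pWb_q)u .
$$
Here $\pm W$ is a sum of at most $D^3$ terms $A_l^*M_lA_l$ with $l\in N_3(j)$, and $\eta_l\le\Gm y$ for these $l$. For two such indices, \eqref{bw} gives $\|A_lR_pA_{l'}^*\|\le1$. Applied at all heights $s\ge y$ and combined with Lemma~\ref{res}(ii), it also gives $\|b_qA_l^*\|^2\le2\ld$. Hence $\|Z_{pq}\|\le1+4D^3\ld+8D^6\ld$, which proves \eqref{comp}.

Now let $b=|R_3|^{1/2}$. By \eqref{aw} and Lemma~\ref{res}(ii), $\tau(b^2)\le28\ld$. By \eqref{comp} with $(p,q)=(3,0)$ and H\"older's inequality, $\|b\|_4^2=\|R_3\|_2\le C\ld\rho$. So Lemma~\ref{Lp} gives
$$
\|bVb\|_2\le C\ld w_j,\qquad\|bVb\|_3^3\le C\ld^3\rho\,w_j^3\qquad(V\in\mathcal V).
$$
Substitute $R_p=bZ_{p3}b$ and use H\"older's inequality. For $V,V',V''\in\mathcal V$ and all indices $p,p',p''$, we obtain
\begin{align}
|\tau(VR_pV'R_{p'}V''R_{p''})|&\le C\ld^3\|bVb\|_3\|bV'b\|_3\|bV''b\|_3\le C\ld^6\rho\,w_j^3,\label{three}\\
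\|R_pVR_{p'}\|_1&\le C\ld^2\|b\|_4^2\|bVb\|_2\le C\ld^4\rho\,w_j,\label{L1}\\
\|R_pVR_{p'}\|_2&\le C\ld^2\|b\|^2\|bVb\|_2\le C\ld^3w_j/y.\label{L2}
\end{align}

By freeness, $\tau(X_jR_1)=0$. Three applications of the resolvent identity therefore give
\begin{align*}
\tau(X_jR_0)&=\tau(X_jR_1V_1R_0)\\
&=\tau(X_jR_2V_1R_2)+\tau(X_jR_2V_2R_1V_1R_0)+\tau\big(X_jR_2V_1R_2(V_1+V_2)R_0\big).
\end{align*}
The first term equals $c_jG_2^2$, because $X_j$ and $V_1$ are centered and jointly free from $R_2$. The other two are bounded by \eqref{three}. Finally, $G_0-G_2=\tau(R_2(V_1+V_2)R_0)$, so \eqref{L1} and \eqref{aw} give $|c_j(G_0^2-G_2^2)|\le C\ld^4\rho\,w_j^3$. We conclude that
\begin{equation}\label{ejhigh}
|e_j(z)|\le C\ld^6\rho\,w_j^3\qquad(y\ge\eta_j).
\end{equation}

\vskip 1mm
{\it The case $y<\eta_j$.} Let $z'=x+i\eta_j$, $R=R_U(z)$ and $R'=R_U(z')$. The previous case applies at $z'$, and we have $\ld(\eta_j)\le\ld$ and $\|R'\|_2\le\rho$. From
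$$
R-R'=i(\eta_j-y)R'^2-(\eta_j-y)^2R'RR'
$$
and from \eqref{L1} and \eqref{L2} at $z'$, we get
$$
|\tau(X_j(R-R'))|\le\eta_j\|R'X_jR'\|_1+\eta_j^2\|R'X_jR'\|_2\,\rho\le C\ld^4\rho\,w_j\eta_j .
$$
Also $|G_U(z)-G_U(z')|\le\eta_j\rho\|R'\|_2\le\rho\sqrt{14\eta_j}$ by \eqref{ward} and \eqref{aw}. Together with \eqref{ejhigh} at $z'$, these bounds give
$$
|e_j(z)|\le C\ld^6\rho\big(w_j^3+w_j\eta_j+w_j^2\eta_j^{1/2}\big)\le C\ld^6\rho\,w_j^{11/4}.
$$
Since $y<w_j^{7/4}$, we have $w_j^{11/4}\le y^{-1/7}w_j^3$. This proves \eqref{ej}.

\vskip 2mm
{\it Step 5. Closing the induction.}
We have $zG_U-1=\tau(S_UR_U)$ and $v_U=\sum_{j\in U}c_j$. Hence
$$
E_U(z):=zG_U(z)-1-v_UG_U(z)^2=\sum_{j\in U}e_j(z).
$$
Note that $\ld(y)^6(1+y^{-1/7})\le C(1+y^{-1/6})$. So \eqref{ej}, \eqref{sumw} and \eqref{ward} give
\begin{equation}\label{eq}
|E_U(z)|\le CL\big(1+y^{-1/6}\big)\Big(\frac{|\im G_U(z)|}y\Big)^{1/2}.
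\end{equation}
By \eqref{aw} and $y\ge L$, the right-hand side is at most $CL^{1/3}$. As $L$ is small, $|E_U(z)|\le1$. Moreover $r_*\le1+\log_2(1/L)$, so, again because $L$ is small,
$$
\|S-S_U\|_2\le2D^3r_*L^{1/3}\le\tfrac14 .
$$
Thus $v_U\ge\frac12$.

If $|G_U(z)|=1$, then $|z|=|v_UG_U+(1+E_U)/G_U|\le v_U+2$. The set $\{z:y\ge y_r,\ |z|>v_U+2\}$ is connected, and $|G_U(z)|<1$ for $y>1$. Hence $|G_U|<1$ on all of this set. If instead $|z|\le v_U+2$, then $v_U|G_U|^2\le(v_U+2)|G_U|+2$. This implies $|G_U|^2\le5|G_U|+4$, and so $|G_U|\le7$. This proves \eqref{a} and completes the induction.

\vskip 2mm
{\it Step 6. Comparison with the semicircle distribution.}
The induction step for $r=0$ shows that \eqref{eq} holds for $U=J$ and all $y\ge L$. Write $G=G_J$. Since $v_J=1$ and $G_w^2-zG_w+1=0$,
$$
(G-G_w)(z-G-G_w)=E_J,\qquad\im(z-G-G_w)=y+|\im G|+|\im G_w| .
$$
Let $|x|\le2$. For $y\le1$ we have $|\im G_w(z)|\ge\mu_w([x-y,x+y])/(2y)\ge c\sqrt y$, with an absolute $c>0$. So, for $L\le y\le1$,
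$$
|G(z)-G_w(z)|\le CLy^{-2/3}\frac{|\im G|^{1/2}}{|\im G|+c\sqrt y}\le CLy^{-11/12}.
$$
For $y\ge1$ we use $|\im G|\le1/y$ and obtain $|G(z)-G_w(z)|\le|E_J|/y\le CLy^{-2}$. Lemma~\ref{smooth} with $h=L$ now gives the theorem. \qed

\section{A nonuniform estimate under finite second moments}

For $t>0$, we use the truncated moments of \cite{MS23},
$$
\Ld_n(t)=\frac1{B_n^2}\sumn\int_{|u|>tB_n}u^2\mu_j(du),\qquad
\ell_n(t)=\frac1{B_n^3}\sumn\int_{|u|\le tB_n}|u|^3\mu_j(du).
$$
With $\psi(u)=\min\{u^2,|u|^3\}$, put
$$
\Psi_n(t)=\frac{\Ld_n(t)}{t^2}+\frac{\ell_n(t)}{t^3}=\sumn\int_\R\psi\Big(\frac u{tB_n}\Big)\mu_j(du).
$$
The second expression shows that
\begin{equation}\label{scale}
t^{-3}\Psi_n(1)\le\Psi_n(t)\le t^{-2}\Psi_n(1)\q(t\ge1),\qquad
\Psi_n(1)\le\Ld_n(\ep)+\ell_n(\ep)\q(\ep>0).
\end{equation}

\begin{thm}\label{second}
Let $X_1,\dots,X_n\in L^2(\M,\tau)$ be self-adjoint and centered, with $B_n>0$. Suppose that they have a free dependency graph with $|N_1(j)|\le D$ for all $j$. Then
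\begin{equation}\label{nonunif}
|F_n(x)-F_w(x)|\le C\left(\frac{\Ld_n(1+|x|)}{(1+|x|)^2}+\frac{\ell_n(1+|x|)}{(1+|x|)^3}\right)\q\text{for all }x\in\R,
\end{equation}
where $C\le(2D)^a$ with an absolute constant $a$. In particular, for every $\ep>0$,
\begin{equation}\label{unif}
\Dl(\mu^{(n)},\mu_w)+\int_\R|F_n(x)-F_w(x)|\,dx\le C\big(\Ld_n(\ep)+\ell_n(\ep)\big).
\end{equation}
\end{thm}

{\it Proof.}
By \eqref{scale}, it is enough to prove \eqref{nonunif}. We normalize so that $B_n=1$.

\vskip 2mm
{\it Step 1. Truncation.}
For $t>0$, let
$$
\al_j=\tau\big(X_j\one_{\{|X_j|\le t\}}\big),\qquad\tilde X_j=X_j\one_{\{|X_j|\le t\}}-\al_j,
$$
and put $\al=\sum_j\al_j$, $\tilde S=\sum_j\tilde X_j$ and $\tilde B=\|\tilde S\|_2$. The $\tilde X_j$ are centered, have norm at most $2t$, and satisfy \eqref{dep} for the same graph. We claim that
\begin{equation}\label{trunc}
|\al|\le\frac{\Ld_n(t)}t,\qquad|\tilde B^2-1|\le9D\Ld_n(t),\qquad
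\Dl\big(\mu^{(n)},\law(\tilde S+\al)\big)\le\frac{\Ld_n(t)}{t^2}.
\end{equation}

The first bound holds because $\al_j=-\tau(X_j\one_{\{|X_j|>t\}})$. For the second, let $W_j=X_j-\tilde X_j$. Then $\sum_j\|W_j\|_1\le2\Ld_n(t)/t$ and $\sum_j\|W_j\|_2^2\le\Ld_n(t)$. Centered free variables are orthogonal, so
$$
|1-\tilde B^2|=\Big|\sumn\sum_{k\in N_1(j)}\big(2\tau(W_j\tilde X_k)+\tau(W_jW_k)\big)\Big|\le8D\Ld_n(t)+D\Ld_n(t).
$$

For the third, we use the usual rank argument. Let $f=\bigwedge_j\one_{\{|X_j|\le t\}}$. Then $\tau(1-f)\le\Ld_n(t)/t^2$ and $Sf=(\tilde S+\al)f$. Given $x\in\R$, let $e=\one_{\{S\le x\}}$, $e'=\one_{\{\tilde S+\al>x\}}$ and $p=e\wedge e'\wedge f$. If $p\ne0$, then
$$
x\tau(p)\ge\tau(Sp)=\tau((\tilde S+\al)p)>x\tau(p),
$$
which is impossible. So $p=0$, and hence $\tau(e)\le\tau(1-e')+\tau(1-f)$. Exchanging the roles of $S$ and $\tilde S+\al$ completes the proof of \eqref{trunc}.

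\vskip 2mm
{\it Step 2. The uniform bound.}
We show that
\begin{equation}\label{kol}
\Dl(\mu^{(n)},\mu_w)\le C\Psi_n(1).
\end{equation}
Take $t=\theta/4$. Then $\Ld_n(t)\le\Psi_n(1)/t\le C\Psi_n(1)$. If $9D\Ld_n(t)>\frac34$, then \eqref{kol} follows from $\Dl\le1$. Otherwise $\tilde B\ge\frac12$, so that
$$
\|\tilde X_j/\tilde B\|\le\theta,\qquad\sumn\|\tilde X_j/\tilde B\|_3^3\le64\,\ell_n(t)\le64\,\Psi_n(1).
$$
Theorem~\ref{bounded} gives $\Dl(\law(\tilde S/\tilde B),\mu_w)\le C\Psi_n(1)$. The image of $\mu_w$ under $u\mapsto\tilde Bu+\al$ is within Kolmogorov distance $(2|\tilde B-1|+|\al|)/\pi$ of $\mu_w$. Now \eqref{kol} follows from \eqref{trunc}.

\vskip 2mm
{\it Step 3. The nonuniform bound.}
Now truncate at $t=1+|x|$, and write $\Psi=\Psi_n(t)$. We must show that $|F_n(x)-F_w(x)|\le C\Psi$. If $t\le5$, this follows from \eqref{kol} and \eqref{scale}. If $\Psi>\frac14$, it is trivial. So let $t>5$ and $\Psi\le\frac14$, and put $\nu=\law(\tilde S)$.

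By \eqref{trunc}, $|\al|\le t\Psi\le t/4$, so $|x|-|\al|\ge t/2$. Hence
\begin{equation}\label{tail}
|F_n(x)-F_w(x)|\le\mu^{(n)}(\{|u|\ge|x|\})\le2\Psi+\nu(\{|u|\ge t/2\}).
\end{equation}
Moreover, \eqref{trunc}, \eqref{kol} and \eqref{scale} give $\Dl(\nu,\mu_w)\le Ct^3\Psi$.

Next we bound the fourth moment of $\nu$. In terms of free cumulants,
$$
\tau(\tilde S^4)=2\tilde B^4+\sum_{j_1,\dots,j_4}\kappa_4(\tilde X_{j_1},\dots,\tilde X_{j_4}),
$$
where, for centered variables,
$$
\kappa_4(a_1,a_2,a_3,a_4)=\tau(a_1a_2a_3a_4)-\tau(a_1a_2)\tau(a_3a_4)-\tau(a_1a_4)\tau(a_2a_3).
$$
This has modulus at most $3\sum_i\|a_i\|_4^4$. Mixed cumulants of free algebras vanish \cite{NS06}. So, by \eqref{dep}, only the tuples for which $\{j_1,\dots,j_4\}$ is connected contribute. A given index occurs in at most $4D^9$ such tuples, and
$$
\sumn\|\tilde X_j\|_4^4\le16\,t\,\ell_n(t)\le16\,t^4\Psi .
$$
Since also $\tilde B^4\le(1+9Dt^2\Psi)^2\le1+Ct^4\Psi$, we obtain $\int u^4\nu(du)\le2+Ct^4\Psi$.

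The function $\min\{u^4,16\}$ has total variation $32$, and its integral with respect to $\mu_w$ is $2$. Therefore
$$
\int_\R(u^4-16)_+\,\nu(du)\le Ct^4\Psi+32\Dl(\nu,\mu_w)\le Ct^4\Psi .
$$
For $|u|\ge t/2>5/2$ we have $u^4-16\ge t^4/32$. Thus $\nu(\{|u|\ge t/2\})\le C\Psi$, and \eqref{tail} finishes the proof. \qed

\section{A Lindeberg theorem and Berry--Esseen type estimates}

Our first application of Theorem~\ref{second} extends the free Lindeberg theorem in \cite{MS23} to locally dependent arrays.

\begin{thm}
For each $n$, let $X_1,\dots,X_n$ be as in Theorem~\ref{second}. The variables and the graph may depend on $n$, but $D$ is fixed. Suppose that $\sumn\gm_2(\mu_j)=O(B_n^2)$ and that $\Ld_n(\ep)\to0$ for each $\ep>0$. Then
$$
\sup_{x\in\R}\,(1+|x|)^2|F_n(x)-F_w(x)|\to0\q\text{as }n\to\infty .
$$
\end{thm}

{\it Proof.}
By \eqref{nonunif} and \eqref{scale}, the supremum is at most $C(\Ld_n(\ep)+\ell_n(\ep))$. Moreover $\ell_n(\ep)\le\ep B_n^{-2}\sum_j\gm_2(\mu_j)$. Let $n\to\infty$ and then $\ep\to0$. \qed

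\vskip 3mm
We turn to rates. As in \cite{P75,MS23}, let $\mathcal G$ consist of the even functions $g\ge0$ on $\R$ for which $g(u)$ and $u/g(u)$ are positive and nondecreasing on $(0,\infty)$. Put $\gm_{2+g}(\mu)=\int_\R u^2g(u)\mu(du)$.

\begin{thm}\label{main}
Let $X_1,\dots,X_n$ be as in Theorem~\ref{second}. Let $g\in\mathcal G$, and suppose $\gm_{2+g}(\mu_j)<\infty$ for all $j$. Then, for all $x\in\R$,
$$
|F_n(x)-F_w(x)|\le\frac{C}{(1+|x|)^2B_n^2\,g\big((1+|x|)B_n\big)}\sumn\gm_{2+g}(\mu_j),
$$
where $C\le(2D)^a$ does not depend on $g$.
\end{thm}

{\it Proof.}
Let $s=(1+|x|)B_n$. If $|u|>s$, then $1\le g(u)/g(s)$. If $|u|\le s$, then $|u|/s\le g(u)/g(s)$. In both cases
$$
\psi(u/s)\le\frac{u^2g(u)}{s^2g(s)}.
$$
Integrate with respect to $\mu_j$, sum over $j$, and apply \eqref{nonunif}. \qed

\vskip 3mm
In particular, $\Dl(\mu^{(n)},\mu_w)$ is at most $C$ times $\sum_j\gm_{2+g}(\mu_j)/(B_n^2g(B_n))$. The main theorem of \cite{MS23} gives the square root of this quantity, for free summands. The choice $g(u)=|u|^\dl$ yields \eqref{aim}.

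\begin{cor}\label{cor}
Let $X_1,\dots,X_n$ be as in Theorem~\ref{second}. Let $0<\dl\le1$, and suppose $\gm_{2+\dl}(\mu_j)<\infty$ for all $j$. Then
$$
\sup_{x\in\R}\,(1+|x|)^{2+\dl}|F_n(x)-F_w(x)|\le\frac C{B_n^{2+\dl}}\sumn\gm_{2+\dl}(\mu_j).
$$
The right-hand side is $O(n^{-\dl/2})$ if $D$, $\max_j\gm_{2+\dl}(\mu_j)$ and $n/B_n^2$ remain bounded.
\end{cor}

Taking $D=1$ and dropping the weight, we recover Proposition~\ref{MS}.

For $\dl=1$, the order in the Lyapunov fraction cannot be improved for any $D$. To see this, let $\xi_1,\dots,\xi_m$ be free copies of a bounded self-adjoint $\xi$ with $\tau(\xi)=0$, $\tau(\xi^2)=1$ and $\tau(\xi^3)\ne0$. Let $X_1,\dots,X_n$, with $n=mD$, list each $\xi_i$ exactly $D$ times. Then $B_n=D\sqrt m$, and the third moment of $\mu^{(n)}$ is $\tau(\xi^3)/\sqrt m$. Voiculescu's inequality $\|\sum_i\xi_i\|\le\|\xi\|+2\sqrt m$ (see \cite{V86}) shows that $\mu^{(n)}$ is supported in $\{|u|\le2+\|\xi\|\}$. Integration by parts then gives
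$$
\Dl(\mu^{(n)},\mu_w)\ge\frac{|\tau(\xi^3)|}{2(2+\|\xi\|)^3\sqrt m}=c_\xi\,\frac{D^2}{B_n^3}\sumn\gm_3(\mu_j),
$$
where $c_\xi>0$ depends only on $\law(\xi)$. This example also shows that the exponent $a$ must be at least $2$. We have not determined its best value.

\end{document}
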